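# The Price of Reusing One Style Post-Processing: Sharp Limits without a Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

PISCO removes style from frozen visual features with one matrix, fitted on unlabeled pairs and reused across tasks and across $m$ styles. Its guarantees need a linear model in which manipulations leave content exactly unchanged. We determine what such a matrix can achieve when only finite second moments are assumed. We work with population squared loss, ridge probes, and shifts involving one style at a time, and we compare with the best worst-case linear probe for the task. A closed-form post-processing is within a factor $(\sqrt m+3)^2/4$ of this benchmark for every encoder and task. For $m\in\{1,4\}$ and all $m\ge7$, no linear post-processing can guarantee a smaller factor, even if manipulations change content arbitrarily little. Nonlinear post-processing cannot guarantee less than $(\sqrt m+1)^2/4$. PISCO itself attains the order $m$ after whitening, with suitable hyperparameters. If each task may choose among $N$ post-processings, the optimal factor is $\Theta(1+m/\log(2N))$.

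## 1. Introduction

Post-processing a frozen encoder is attractive because the work is done once. PISCO (Ngweta et al., 2023) compares the features of images with those of their manipulated copies and returns a single matrix for $m$ styles. A downstream user fits an ordinary probe to the transformed features. The matrix does not depend on the user's labels, on the style that will shift, or on the strength of any spurious correlation.

The theory of PISCO assumes that features are linear in latent style and content factors, and that manipulations preserve content exactly. Reuse then costs nothing: the content coordinates predict any linear function of content perfectly under every style. Real encoders and manipulations satisfy this model only approximately. In this paper we drop it and ask how close a reusable post-processing can come to a robust probe designed for the task.

Several works analyze invariance learned from pairs. Heinze-Deml & Meinshausen (2021) and Yang et al. (2023) penalize changes of the prediction across views. Bai et al. (2025) bound the target risk of both projections and quadratic penalties, assuming a stable subspace and isotropic pair noise. Aimoldin et al. (2026) give minimax limits for deleting a shift direction estimated from noisy data. Closest to our question, Johnson et al. (2023) show that a spectral representation is minimax optimal for targets that are nearly invariant *on average* over augmentations. Our benchmark is the *worst* style, as in group robustness (Sagawa et al., 2020; Manoj & Patel, 2026), and we require a comparison with it on every task. Lechner et al. (2021) prove impossibility results for task-agnostic representations in the setting of fairness.

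An average over $m$ styles controls their maximum up to a factor $m$, so an upper bound of that order is natural. The questions are whether a better representation can avoid this factor, what its exact value is, and how much task-specific tuning removes it. For population squared loss, ridge probes, and shifts involving one style at a time, our contributions are as follows.

- We give a linear post-processing that loses a factor of at most $(\sqrt m+3)^2/4$. We prove that this is optimal among linear post-processings for every $m\notin\{2,3,5,6\}$. For four styles, as in the CIFAR-10 experiments of Ngweta et al., the factor is $25/4$.
- We show that nonlinear post-processing of any width has the same leading term $m/4$ in the worst case. Whitened PISCO, with suitable hyperparameters, is therefore optimal up to a constant.
- We show that choosing among $N$ post-processings gives the optimal factor $\Theta(1+m/\log(2N))$. A constant factor requires exponentially many candidates in $m$, and that many suffice.

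## 2. Problem formulation

Let $u_0\in\mathbb R^d$ be the features of a random image, and let $u_j$ be its features after the $j$-th manipulation, for $j=1,\dots,m$. We call $(u_0,\dots,u_m)$ an **instance**.

**Assumption 2.1.** $\mathbb E\|u_j\|^2<\infty$ for every $j$.

A **task** is a square-integrable label $y$, shared by all views of an image. An **environment** is a random index $e\in\{0,\dots,m\}$ that selects the view. It may depend on the image and on the label. The risk of a probe $v\in\mathbb R^d$ is
$$R_e(v)=\mathbb E\,(y-v^\top u_e)^2 .$$

A **shift** is a pair $(e,e')$ of training and test environments such that, for some fixed $j$, both take values in $\{0,j\}$. This covers both evaluation protocols of Ngweta et al. In domain generalization, $e=0$ and $e'=j$. Under spurious correlation, $e$ and $e'$ apply style $j$ with different label-dependent probabilities. Our benchmark is
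$$\mathrm{OPT}(y,e,e')=\inf_v\ \max\{R_e(v),R_{e'}(v),R_0(v),\dots,R_m(v)\}.$$
For domain generalization this is $\inf_v\max_jR_j(v)$.

**Definition 2.2 (Post-processing).** A post-processing consists of a map $\phi:\mathbb R^d\to\mathbb R^k$, with every $\phi(u_j)$ square-integrable, and a diagonal matrix $\Gamma\succeq0$. Both may depend on the instance, but not on the task or the shift. The probe predicts $\hat w^\top\phi(u)$, where $\hat w$ is the minimum-norm minimizer of
$$\mathbb E\,(y-w^\top\phi(u_e))^2+w^\top\Gamma w .$$
The post-processing is **linear** if $\phi(u)=Qu$, and we then write $\hat v=Q^\top\hat w$.

The definition includes projections, whitening and arbitrary changes of basis, followed by least squares or ridge regression.

**Definition 2.3 (Ratio and price).** A post-processing has **ratio** at most $C$ if its risk in $e'$ is at most $C\cdot\mathrm{OPT}(y,e,e')$ for every task and shift. A **menu** of post-processings has ratio at most $C$ if, for every $y$ and $e$, one member satisfies this inequality for all $e'$ such that $(e,e')$ is a shift. We set
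$$\mathrm{price}(m,N)=\sup_{\text{instances}}\ \inf_{\text{menus of at most }N\text{ members}}\ \text{ratio}.$$
We define $\mathrm{price}_{\rm lin}(m,N)$ in the same way using only linear post-processings.

In the model of Ngweta et al., $\mathrm{OPT}=0$ whenever $y$ is linear in content. Any finite ratio then implies zero test risk. A bound on the ratio thus extends the downstream consequence of their theory to arbitrary encoders.

## 3. Penalized PISCO

Write $\delta_j=u_j-u_0$ and $\bar\delta=\frac1m\sum_{j=1}^m\delta_j$. Define
$$\Sigma=\frac1{m+1}\sum_{j=0}^m\mathbb E\,u_ju_j^\top,\qquad D=\frac1m\sum_{j=1}^m\mathbb E\,\delta_j\delta_j^\top,\qquad \bar D=\mathbb E\,\bar\delta\bar\delta^\top .$$
At the population level, PISCO keeps the top eigenvectors of $\Sigma-\lambda D$. The optimal rule penalizes directions instead of deleting them. It also discounts the change that all styles have in common.

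**Algorithm 1 (Penalized PISCO).**

1. Form $S=\sqrt m\,D-\dfrac{m}{\sqrt m+1}\,\bar D$, which is positive semidefinite.
2. Diagonalize $S=Q^\top\Gamma Q$ with $Q$ orthogonal.
3. Return $\phi(u)=Qu$ and the penalties $\Gamma$.

The resulting probe minimizes $R_e(v)+v^\top Sv$. This is a quadratic consistency penalty in the sense of Heinze-Deml & Meinshausen (2021), with a particular choice of weights.

**A menu of penalties.** Fix $G\in\{1,\dots,m\}$ and split the styles into $G$ groups of size at most $\lceil m/G\rceil$. For a group $g$, let $D_g(v)=\sum_{j\in g}\mathbb E(v^\top\delta_j)^2$. The menu contains the penalty $\frac1G\sum_g\lambda_gD_g(v)$ for every vector $\lambda$ of positive integers with $\sum_g\lambda_g\le3G$. Each penalty is diagonalized as in Algorithm 1. The user fits all members and keeps the probe with the smallest score
$$\sigma(v)=\sqrt{R_e(v)}+\max_{j}\sqrt{\mathbb E(v^\top\delta_j)^2}.\tag{1}$$
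The score needs only labeled training data and unlabeled pairs.

## 4. Theory

We first treat a single post-processing and then turn to menus. Assumption 2.1 is in force throughout, and all proofs are in §A.

**Theorem 4.1 (Guarantee for every encoder).** On every instance, Algorithm 1 has ratio at most $(\sqrt m+3)^2/4$.

The original eigenvector rule achieves the same order once the features are whitened.

**Theorem 4.2 (Whitened PISCO).** Restrict the features to the range of $\Sigma$ and whiten them by $\Sigma^{-1/2}$. Run PISCO with $\lambda=16m$, keep the eigenvectors with nonnegative eigenvalue, and fit by least squares. The ratio is at most $289m$.

Our main result shows that the constant in Theorem 4.1 cannot be improved. The hard instance has standard Gaussian features and an orthogonal splitting into content and style, and its manipulations almost preserve content.

**Theorem 4.3 (Exact lower bound).** Let $m\in\{1,4\}$ or $m\ge7$, and let $\kappa>0$. There are an instance with $u_0\sim\mathcal N(0,I)$ and an orthogonal projection $P$, with $\mathbb E\|P\delta_j\|^2\le\kappa$ for all $j$, on which every linear post-processing has ratio at least
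$$\frac{(\sqrt m+3)^2}{4}-\kappa .$$
This holds even if the tasks are restricted to linear functions of the content $Pu_0$ and training uses only clean images.

The next result covers nonlinear post-processing. It applies to every learner that is linear in the labels, including least squares on augmented data.

**Theorem 4.4 (Label-linear learners).** For all $m,N\ge1$ there is an instance with finitely many images and one-hot features of dimension $O(m^2\log(2N))$ with the following property. Suppose $N$ linear maps $y\mapsto\hat v_\ell(y)$ satisfy
$$\min_\ell\max_jR_j(\hat v_\ell(y))\le C\inf_v\max_jR_j(v)\qquad\text{for all }y.$$
Then
$$C\ge\max\Big\{1,\ \frac{m-1}{32\log_2(2N)}\Big\}.$$
If $N=1$, then also $C\ge(\sqrt m+1)^2/4$.

The gap for $N=1$ is large in absolute terms. The proof finds a task on which the learner's worst-style risk is at least $\frac12\mathbb Ey^2$, while $\mathrm{OPT}\le\frac2m\mathbb Ey^2$.

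**Theorem 4.5 (Guarantee for menus).** The menu of §3 has at most $8^G$ members. With selection by (1), it has ratio at most $64\lceil m/G\rceil$ on every instance.

Every function of a one-hot vector is linear, and a ridge probe trained on clean images is linear in $y$. Theorem 4.4 therefore applies to every menu of post-processings, linear or not. Together the theorems give the following.

**Corollary 4.6 (The price of reuse).**

1. $\mathrm{price}_{\rm lin}(m,1)=(\sqrt m+3)^2/4$ for every $m\notin\{2,3,5,6\}$.
2. $(\sqrt m+1)^2/4\le\mathrm{price}(m,1)\le\mathrm{price}_{\rm lin}(m,1)\le(\sqrt m+3)^2/4$ for every $m$.
3. Both $\mathrm{price}(m,N)$ and $\mathrm{price}_{\rm lin}(m,N)$ are $\Theta(1+m/\log(2N))$, with absolute constants.

For the upper bound in part 3, use Theorem 4.1 if $N<8$, and Theorem 4.5 with $G=\min\{m,\lfloor\log_8N\rfloor\}$ otherwise.

In particular, tuning PISCO's $\lambda$, its output dimension and the ridge penalty over a grid of size $\mathrm{poly}(m)$ leaves a worst-case factor $\Omega(m/\log m)$. The unlabeled pairs do contain enough information to do better. Minimizing the non-quadratic score (1) over all $v$ has ratio at most $9$ for every $m$ (§A.5).

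Ngweta et al. use logistic probes. The lower bounds of Theorem 4.4 extend to these.

**Corollary 4.7 (Logistic probes).** Take the instance of Theorem 4.4 and any $N$ post-processings with $\Gamma\succ0$. Fit each probe on clean images by logistic regression with penalty $w^\top\Gamma w$. Let $C$ be smaller than the applicable bound in Theorem 4.4. Then there is a binary task on which every probe has worst-style excess log-loss more than $C$ times that of the best linear probe. Excess is measured relative to the true label probabilities.

### 4.1 A synthetic example

For $m=4$, the instance of Theorem 4.3 can be taken in $\mathbb R^4$. Let $z\sim\mathcal N(0,I_4)$ and $\zeta=\frac12\sum_iz_i$. The style direction is $s=\frac12(1,1,-1,-1)$, and $P=I-ss^\top$ projects onto content. With $\iota_j$ the $j$-th basis vector, set
$$u_0=z,\qquad u_j=z-\zeta\,(\epsilon P+\epsilon^{-1}ss^\top)\,\iota_j .$$
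Consider the task $y=\epsilon^{-1}a^\top z$ with $a=(\frac52,\frac12,\frac32,\frac32)$, which depends only on content. As $\epsilon\to0$, the residuals become the following multiples of $\zeta$.

| Probe | clean | style 1 | style 2 | style 3 | style 4 |
|---|---|---|---|---|---|
| Discard style, fit content: $\epsilon^{-1}a$ | $0$ | $5/2$ | $1/2$ | $3/2$ | $3/2$ |
| Task-specific: $\epsilon^{-1}a+\frac12\mathbf 1-\epsilon s$ | $-1$ | $1$ | $-1$ | $1$ | $1$ |

The worst risks differ by a factor $25/4$. The second probe uses the style coordinate to correct the drift in content, and it slightly overshoots the clean labels. There is one such task for each style. The proof shows that no single linear correction helps on average over the four tasks, and that ridge shrinkage moves in the wrong direction.

## 5. Conclusion

Without a linear model, one post-processing for $m$ styles costs a worst-case factor $(1+o(1))\,m/4$ in robust squared risk. A closed-form linear rule attains it, and nonlinear maps cannot improve the leading term. A constant factor is possible with exponentially many candidates, or with a non-quadratic penalty on the probe.

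Our results are at the population level, and the upper bounds are for squared loss. The hard instances are synthetic and do not show that a particular vision encoder suffers this loss. We have not determined the exact linear price for $m\in\{2,3,5,6\}$, or the lower-order terms of the nonlinear price.

## A. Supplementary proofs

In the upper bounds we fix an arbitrary comparator $v^*$ and set
$$\rho^2=\max\{R_e(v^*),R_{e'}(v^*),R_0(v^*),\dots,R_m(v^*)\}.$$
It suffices to bound the test risk by the stated multiple of $\rho^2$. The triangle inequality gives $\mathbb E(v^{*\top}\delta_j)^2\le4\rho^2$ for every $j$.

### A.1 Proof of Theorem 4.1

Passing from a projection to its reflection, as we do below, is a classical device for projection constants (Sobczyk, 1941).

Let $t=\sqrt m$. For $r=(r_0,\dots,r_m)$, put $\bar r=\frac1m\sum_{j\ge1}r_j$ and
$$L(r)=\frac1t\sum_{j=1}^m(r_j-\bar r)^2+\frac t{t+1}(\bar r-r_0)^2 .$$
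For the residuals $r_j(v)=y-v^\top u_j$, we have
$$\mathbb EL(r(v))=t\,v^\top(D-\bar D)v+\tfrac t{t+1}v^\top\bar Dv=v^\top Sv .$$
In particular $S\succeq0$.

We need two inequalities for $L$. Since $(r_j-\bar r)^2\le(1-\frac1m)\sum_{i\ge1}(r_i-\bar r)^2$, Cauchy–Schwarz gives
$$(r_j-r_0)^2\le\Big(t\big(1-\tfrac1m\big)+\tfrac{t+1}t\Big)L(r)=(t+1)L(r).\tag{2}$$
Expanding the squares gives
$$r_0^2+\frac1t\sum_{j=1}^mr_j^2-L(r)=\frac{(r_0+t\bar r)^2}{t+1}\ge0.\tag{3}$$

On square-integrable random vectors, define the Hilbertian seminorm $\|r\|_q^2=\mathbb E[r_e^2+L(r)]$. Both $e$ and $e'$ lie in $\{0,j\}$, so $|r_{e'}|\le|r_e|+|r_j-r_0|$. By (2) and Cauchy–Schwarz, every such $r$ satisfies
$$\|r_{e'}\|_{L^2}\le\sqrt{t+2}\,\|r\|_q .$$
By (3), the comparator's residual $r^*=r(v^*)$ satisfies $\|r^*\|_q^2\le(t+2)\rho^2$.

The fitted residual $\hat r=r(\hat v)$ minimizes $\|\cdot\|_q$ over an affine space containing $r^*$. Hence $\langle\hat r,r^*-\hat r\rangle_q=0$, which gives $\|2\hat r-r^*\|_q=\|r^*\|_q$. Therefore
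$$2\|\hat r_{e'}\|_{L^2}\le\|r^*_{e'}\|_{L^2}+\sqrt{t+2}\,\|2\hat r-r^*\|_q\le(t+3)\rho .\qquad\square$$

### A.2 Proof of Theorem 4.2

Write
$$\|v\|_\Sigma^2=v^\top\Sigma v,\qquad\|v\|_e^2=\mathbb E(v^\top u_e)^2,\qquad|v|^2=m\,v^\top Dv .$$
Every environment satisfies $\big|\|v\|_e-\|v\|_0\big|\le|v|$. The norm $\|\cdot\|_\Sigma$ corresponds to a uniformly random environment, so $\big|\|v\|_e-\|v\|_\Sigma\big|\le2|v|$.

Let $W$ and $W'$ be the spans of the kept and discarded eigenvectors, mapped back by $\Sigma^{-1/2}$. They are orthogonal for $|\cdot|$. We have $4|v|\le\|v\|_\Sigma$ on $W$, and the reverse inequality on $W'$. Consequently,
$$\|v\|_e\ge2|v|\ \text{ on }W,\qquad\|v\|_e\le6|v|\ \text{ on }W'.$$

Split $v^*=v_1+v_2$ with $v_1\in W$ and $v_2\in W'$. Then $|v_1|,|v_2|\le|v^*|\le2\sqrt m\rho$, and $\sqrt{R_e(v_1)}\le\rho+6|v^*|$. Least squares on $W$ gives $R_e(\hat v)+\|\hat v-v_1\|_e^2=R_e(v_1)$. Hence
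$$\begin{aligned}\sqrt{R_{e'}(\hat v)}&\le\sqrt{R_e(\hat v)}+|\hat v|\le\sqrt{R_e(\hat v)}+\tfrac12\|\hat v-v_1\|_e+|v^*|\\&\le\tfrac{\sqrt5}2\big(\rho+6|v^*|\big)+|v^*|\le17\sqrt m\,\rho .\qquad\square\end{aligned}$$

### A.3 Proof of Theorem 4.3

For a Euclidean space $H$ and $h\in H$, let $\iota_jh\in H^m$ have $h$ in slot $j$ and zeros elsewhere. Let $\mathbf 1h=(h,\dots,h)$.

We first construct a reflection of $H^m$ whose blocks all have size about $1/\sqrt m$. It plays the role that Hadamard matrices play in Sobczyk (1941).

**Lemma A.1.** Let $m\in\{1,4\}$ or $m\ge7$, and let $\eta>0$. There are a finite-dimensional real Euclidean space $H$, a random unit vector $\xi\in H$ with $\mathbb E\xi\xi^\top=I/\dim H$, and a symmetric orthogonal map $U=(U_{ij})$ on $H^m$ such that:

1. $U\mathbf 1h=\mathbf 1h$ for all $h\in H$;
2. $\sqrt m\,\|U_{ij}\xi\|\le1+\eta$ for all $i,j$ and all values of $\xi$;
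3. $\sqrt m\operatorname{tr}U\ge(1-\eta)\,m\dim H$.

*Proof.* **Step 1: projections with a scalar sum.** For every rational $\beta\in[2,3]$, there are five orthogonal projections with sum $\beta I$. This is known (Kruglyak et al., 2002). We include a short construction in the style of Casazza et al. (2011).

Write $\beta-2=a/q$ with integers $a$ and $q\ge1$. Index the coordinates of $\mathbb R^{2q}$ cyclically, and let $\alpha_n$ be the fractional part of $na/q$. The matrix $\operatorname{diag}(\alpha_n,2-\alpha_n)$ is the sum of the projections onto the two unit vectors $(\sqrt{\alpha_n/2},\pm\sqrt{1-\alpha_n/2})$. Place this matrix on coordinates $(n,n+1)$.

The blocks with even $n$ are disjoint, so they add up to a sum of two projections. The same holds for odd $n$. The total is diagonal, with entries $2+\alpha_n-\alpha_{n-1}\in\{\beta,\beta-1\}$. A fifth, diagonal projection brings every entry to $\beta$.

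For $m\ge7$, appending copies of $0$ or $I$ gives projections $p_1,\dots,p_{m-1}$ with sum $\beta I$, for any rational $\beta\in[2,m-3]$. This interval contains
$$\beta_*=\frac{m+\sqrt m}2-1 .$$
For $m\in\{1,4\}$, scalar projections $p_k\in\{0,1\}$ attain $\beta=\beta_*$ exactly.

**Step 2: a block circulant.** Put $p_0=I$ and $\omega=e^{2\pi\sqrt{-1}/m}$, and define
$$V_{ij}=\frac1m\sum_{k=0}^{m-1}\omega^{k(i-j)}(2p_k-I).$$
In the Fourier basis, $V$ is block diagonal with blocks $2p_k-I$. Thus it is Hermitian and unitary, and $\sum_jV_{ij}=I$. Its diagonal blocks equal $\vartheta I$, where $\vartheta=(2\beta+2-m)/m$. As $\beta\to\beta_*$, we have $\vartheta\to1/\sqrt m$.

**Step 3: equalizing the other blocks.** Let $U_{ij}=\bigoplus_\pi V_{\pi(i)\pi(j)}\in\mathbb C^{p\times p}$, where $\pi$ runs over all permutations of $\{1,\dots,m\}$. This preserves the properties in Step 2.

Let $H=\mathbb C^{p\times p}$, viewed as a real space with inner product $\operatorname{Re}\operatorname{tr}(X^*Y)/p$. All off-diagonal blocks of $U$ have the same norm in $H$. Since $\sum_iU_{ij}^*U_{ij}=I$, their squared norm is $(1-\vartheta^2)/(m-1)$ when $m>1$. This tends to $1/m$ as $\beta\to\beta_*$.

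Let the blocks act on $H$ by left multiplication, and let $\xi$ be a Haar unitary matrix. Then $\xi$ is an isotropic unit vector in $H$, and $\|U_{ij}\xi\|=\|U_{ij}\|$. Also $\operatorname{tr}U=\vartheta\,m\dim H$. Taking $\beta$ close enough to $\beta_*$ proves the lemma. $\square$

**The instance.** Let $d=m\dim H$, $P=(I+U)/2$ and $P^\perp=I-P$. Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1h:h\in H\}$. By property 1, $P\Pi=\Pi$.

Take $z$ standard Gaussian in $H^m$. Then $\zeta=m^{-1/2}\sum_iz_i$ is standard Gaussian in $H$. For $\epsilon>0$, define
$$u_0=z,\qquad u_j=z-(\epsilon P+\epsilon^{-1}P^\perp)\,\iota_j\zeta .$$
Note that $\mathbb E\|P\delta_j\|^2\le\epsilon^2\dim H$.

For $a\in\operatorname{range}P$, consider the task $y=\epsilon^{-1}\langle a,z\rangle$. Every probe can be written as $v=\epsilon^{-1}a-b+\epsilon n$, with $b\in\operatorname{range}P$ and $n\in\operatorname{range}P^\perp$. Its residuals are
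$$r_0=\langle b-\epsilon n,z\rangle,\qquad r_j=r_0+\langle a-\epsilon b+n,\ \iota_j\zeta\rangle .\tag{4}$$

Draw $i$ uniformly from $\{1,\dots,m\}$, independently of $\xi$, and let $w=\iota_i\xi$. Then $\mathbb Eww^\top=I/d$. We use the random task
$$a=Kw,\qquad K=\sqrt m\,P+m\Pi,$$
so that $a=\sqrt mPw+\mathbf 1\xi$.

**Each of these tasks has a good probe.** Choose $b=-\mathbf 1\xi/\sqrt m$ and $n=-\sqrt mP^\perp w$. Then $\langle b,z\rangle=-\langle\xi,\zeta\rangle$ and $a+n=\sqrt m\,Uw+\mathbf 1\xi$. By (4),
$$r_0=-\langle\xi,\zeta\rangle-\epsilon\langle n,z\rangle,\qquad r_j=\sqrt m\langle U_{ji}\xi,\zeta\rangle-\epsilon\langle n,z\rangle-\epsilon\langle b,\iota_j\zeta\rangle .$$
Property 2 now gives
$$\sqrt{\mathrm{OPT}}\le\rho_0:=1+\eta+\epsilon(\sqrt m+1).$$

**No linear post-processing is good for all of them.** Fix $(Q,\Gamma)$ and train on $e=0$. Since $\mathbb Ezz^\top=I$, the fitted probe is $\hat v=\epsilon^{-1}Ta$, where
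$$T=Q^\top(QQ^\top+\Gamma)^\dagger Q,\qquad0\preceq T\preceq I .$$
In the parametrization above, $\hat b=Ba$ and $\hat n=\Lambda a$, with
$$B=\epsilon^{-1}P(I-T)P\succeq0,\qquad\Lambda=\epsilon^{-2}P^\perp TP .$$

Suppose the ratio is at most $C^2$. Testing on clean images gives $\|\hat b\|\le C\rho_0$. Testing on style $i$ gives $\|\hat r_i\|_{L^2}\le C\rho_0$.

For fixed $i$ and $\xi$, correlate $\hat r_i$ with the standard normal variable $\langle\xi,\zeta\rangle=\sqrt m\langle\Pi w,z\rangle$. By (4) and $\Pi\hat n=0$,
$$C\rho_0\ge\sqrt m\langle\hat b,\Pi w\rangle+\langle a-\epsilon\hat b+\hat n,\ w\rangle .$$
Bound $\epsilon\langle\hat b,w\rangle$ by $\epsilon C\rho_0$ and average over $w$. This gives
$$(1+\epsilon)C\rho_0\ge\frac1d\Big[\sqrt m\operatorname{tr}(\Pi BK)+\operatorname{tr}K+\operatorname{tr}(\Lambda K)\Big].$$

The first trace equals $(\sqrt m+m)\operatorname{tr}(\Pi B\Pi)\ge0$. The last trace is zero because $KP^\perp=0$. By property 3,
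$$\frac{\operatorname{tr}K}d=\frac{\sqrt m}2\Big(1+\frac{\operatorname{tr}U}d\Big)+1\ge\frac{\sqrt m+3-\eta}2 .$$
Thus
$$C\ge\frac{\sqrt m+3-\eta}{2(1+\epsilon)\rho_0}.$$
Choosing first $\eta$ and then $\epsilon$ small enough proves the theorem. $\square$

### A.4 Proof of Theorem 4.4

We use a consequence of the Hanson–Wright inequality (Rudelson & Vershynin, 2013). There is an absolute constant $c_0>0$ such that, for a vector $\gamma$ of independent uniform signs and any orthogonal projection $\Pi$ of rank $r$,
$$\mathbb P\big(\|\Pi\gamma\|^2\le3r/4\big)\le2e^{-c_0r}.\tag{5}$$
Set $p=\lceil4c_0^{-1}\log(6N)\rceil$.

**The instance.** Consider the multigraph on $\{0,\dots,m\}$ with $p$ parallel edges between every two vertices. An image is a pair $(\nu,i)$, where $\nu$ is an edge and $i$ is one of its endpoints. Images are uniformly distributed.

There is one feature for each image and one for each edge, so $d=\frac32m(m+1)p$. View $l$ of image $(\nu,i)$ is the one-hot vector of the edge $\nu$ if $l=i$, and the one-hot vector of the image otherwise. Thus the two images on an edge $\nu=\{i,j\}$ collide when one is shown in view $i$ and the other in view $j$.

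A vector $\gamma$ indexed by edges defines a task: for an edge $\nu$ with endpoints $i<j$, set
$$y(\nu,i)=\gamma_\nu/2,\qquad y(\nu,j)=-\gamma_\nu/2 .$$
We multiply all risks by the number of images, which leaves ratios unchanged.

A probe with coefficient $v_\nu$ on this edge has residual $\gamma_\nu/2-v_\nu$ in view $i$. Up to sign, it has residual $\gamma_\nu/2+v_\nu$ in view $j$. It therefore splits $\gamma_\nu$ into two shares, one for each endpoint. This has two consequences.

- Any splitting can be realized by a probe that fits the image features exactly. Its risk $R_i$ is the sum of the squared shares of vertex $i$.
- A label-linear learner defines linear maps $A_i$, where $A_i\gamma$ lists the shares of vertex $i$. They satisfy $R_i\ge\|A_i\gamma\|^2$, and $(A_i\gamma)_\nu+(A_j\gamma)_\nu=\gamma_\nu$ for every edge $\nu$ between $i$ and $j$.

Let $V_{ij}$ be the $p$-dimensional space of vectors supported on the edges between $i$ and $j$. The second fact implies
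$$\|A_i\theta\|^2+\|A_j\theta\|^2\ge\tfrac12\qquad\text{for every unit }\theta\in V_{ij}.\tag{6}$$

**One learner.** This part adapts the star argument for directed oblivious routing of Azar et al. (2004).

Let $\gamma^{(i)}$ have independent signs on the edges at $i$ and zeros elsewhere. Applying (6) to the coordinate vectors gives
$$\sum_{i=0}^m\mathbb E\|A_i\gamma^{(i)}\|^2\ge\frac p2\binom{m+1}2 .$$
Hence, for some $i$ and some choice of signs, the learner has $R_i\ge pm/4$. This task has $\mathbb Ey^2=pm/2$ in the same scaling.

A comparator can give the fraction $1/(1+\sqrt m)$ of each $\gamma_\nu$ to vertex $i$, and the rest to the other endpoint. Every vertex then has risk $pm/(1+\sqrt m)^2$. This proves $C\ge(\sqrt m+1)^2/4$.

**Many learners.** Any task with $\gamma\ne0$ has a positive benchmark, so $C\ge1$. Put $k=\lfloor\log_2N\rfloor+1$. We may assume $k\le m+1$, since otherwise there is nothing more to prove.

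For a set $J$ of $k$ vertices, consider all sign vectors $\gamma$ on the edges meeting $J$. Assign each $\gamma_\nu$ to its endpoint outside $J$ if there is one, and to either endpoint otherwise. This shows that the benchmark is at most $kp$. So some learner $\ell(J)$ satisfies
$$\max_i\|A^{\ell(J)}_i\gamma\|^2\le Ckp$$
on a set $\mathcal G_J$ containing at least a $1/N$ fraction of these sign vectors.

Let $\Phi_J=\mathbb E[\gamma\gamma^\top\mid\mathcal G_J]$, acting on the coordinates of the edges meeting $J$. Let $\Pi$ project onto its eigenvectors with eigenvalue below $1/2$, and let $r$ be the rank of $\Pi$. Then $\mathbb E[\|\Pi\gamma\|^2\mid\mathcal G_J]\le r/2$. Markov's inequality and (5) give $1/(3N)\le2e^{-c_0r}$, so $r\le p/4$.

Let $Z_J$ be the span of the remaining eigenvectors. Since $\Phi_J$ dominates one half of the projection onto $Z_J$,
$$\big\|A_i^{\ell(J)}|_{Z_J}\big\|_F^2\le2\,\mathbb E\big[\|A_i^{\ell(J)}\gamma\|^2\mid\mathcal G_J\big]\le2Ckp\qquad\text{for all }i.\tag{7}$$

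Fix a learner $\ell$. Let $B_\ell$ be the union of all $J$ with $\ell(J)=\ell$. For each $i\in B_\ell$, choose one such set $J_i$ containing $i$. For distinct $i,j\in B_\ell$, the space
$$\Theta_{ij}=V_{ij}\cap Z_{J_i}\cap Z_{J_j}$$
has dimension at least $p/2$, because each of the two intersections costs at most $p/4$ dimensions.

For fixed $i$, the spaces $\Theta_{ij}$ are mutually orthogonal subspaces of $Z_{J_i}$. Sum (6) over an orthonormal basis of each $\Theta_{ij}$ and compare with (7). This gives
$$\binom{|B_\ell|}2\frac p4\le|B_\ell|\cdot2Ckp,\qquad\text{so}\qquad|B_\ell|\le1+16Ck .$$

Finally, every $k$-set of vertices lies in some $B_\ell$. If $b=\max_\ell|B_\ell|$, then
$$\binom{m+1}k\le N\binom bk\le N\Big(\frac b{m+1}\Big)^k\binom{m+1}k .$$
Since $N<2^k$, we get $b>(m+1)/2$. Hence $C>(m-1)/(32k)$, and $k\le\log_2(2N)$ completes the proof. $\square$

### A.5 Proof of Theorem 4.5

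There are $\binom{3G}G\le8^G$ vectors of positive integers with sum at most $3G$.

For every shift $(e,e')$ and every probe $v$, the triangle inequality gives $\sqrt{R_{e'}(v)}\le\sigma(v)$. Also $\sigma(v^*)\le3\rho$. This proves the ratio $9$ claimed in §4 for minimizing $\sigma$ over all probes. For the theorem, it remains to find one member of the menu with a small score. We use an energy-increment argument of the kind developed by Christiano et al. (2011).

Let $\theta=4\lceil m/G\rceil\rho^2$, so that $D_g(v^*)\le\theta$ for every group. For positive weights $\lambda$ with mean $\bar\lambda$, define
$$\mathcal E(\lambda)=\min_v\Big\{R_e(v)+\frac1G\sum_g\lambda_gD_g(v)\Big\}\le\rho^2+\theta\bar\lambda,\tag{8}$$
and let $v_\lambda$ be the fitted minimizer. If $\rho=0$, then every $v_\lambda$ has score zero. Assume $\rho>0$.

Expanding the quadratic objective around $v_\lambda$ shows that its value at $v$ is at least $\mathcal E(\lambda)+\frac{\lambda_g}GD_g(v-v_\lambda)$. Moreover,
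$$D_g(v-v_\lambda)+D_g(v)\ge\tfrac12D_g(v_\lambda).$$
Thus doubling $\lambda_g$ raises $\mathcal E$ by at least $\frac{\lambda_g}{2G}D_g(v_\lambda)$. It raises $\bar\lambda$ by $\lambda_g/G$.

Start from $\lambda=(1,\dots,1)$. While some group has $D_g(v_\lambda)>4\theta$, double its weight. Throughout this process,
$$\mathcal E(\lambda)\ge2\theta(\bar\lambda-1).$$
Together with (8), this gives $\bar\lambda\le2+\rho^2/\theta\le9/4$. The process therefore stops at a member of the menu.

For that member, $D_g(v_\lambda)\le4\theta$ for all $g$, and $R_e(v_\lambda)\le\mathcal E(\lambda)\le4\theta$. Hence
$$\sigma(v_\lambda)^2\le16\theta=64\lceil m/G\rceil\rho^2 .$$
The selected member has a score that is no larger. $\square$

### A.6 Proof of Corollary 4.7

Let $\psi$ be the logistic function. For a real-valued task $y$ and $\tau>0$, draw binary labels with success probability $\psi(\tau y)$. The logistic probe is the unique solution of
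$$\mathbb E\big[\phi(u_0)\{\psi(w^\top\phi(u_0))-\psi(\tau y)\}\big]+2\Gamma w=0 .$$
There are finitely many images and $\Gamma\succ0$. The implicit function theorem therefore gives $\hat w=\tau w'(y)+O(\tau^2)$, where
$$w'(y)=\big(\mathbb E\,\phi(u_0)\phi(u_0)^\top+8\Gamma\big)^{-1}\mathbb E[\phi(u_0)y].$$
The map $w'$ is linear in $y$. Since the features are one-hot, $w'(y)^\top\phi(u)=\hat v(y)^\top u$ for a linear map $\hat v$.

By Theorem 4.4, there are a task $y$ and a comparator $v^*$ such that all $N$ of these linear maps satisfy
$$\max_jR_j(\hat v_\ell(y))>C\max_jR_j(v^*).$$
In view $j$, a probe of the form $\tau v+O(\tau^2)$ has excess log-loss $\frac{\tau^2}8R_j(v)+O(\tau^3)$. For small enough $\tau$, the strict inequalities therefore hold for excess log-loss, with comparator $\tau v^*$. $\square$
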